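# Safe Deployment for Counterfactual Learning to Rank without Trusting the Click Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe counterfactual learning to rank (CLTR) aims to improve a ranker from logged clicks without ever deploying a worse one. Existing guarantees force a choice. Exposure-based bounds need little data, but they can fail when users deviate from the assumed click model. Action-based bounds hold for all users, but they need an amount of data that is exponential in the ranking length.

We determine what it costs to be safe for all users while still learning quickly when the position-based model is correct. First, for Plackett-Luce logging, every ranking policy has a *bridge policy* that moves exposure a fixed fraction of the way towards it, and whose action-based divergence is at most the exposure-based divergence of the original. This fraction of any improvement can therefore be certified offline, with no click model, at the exposure-based rate. Second, we consider the full improvement. Take a policy with gain $\Delta$, exposure-based divergence $\mathcal E$ and action-based divergence $\mathcal A$. Rolling it out in $m$ deployments, all safe with probability $1-\delta$, takes on the order of
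$$\frac{\log(1/\delta)}{\Delta^2}\Big(\mathcal E+\min\Big\{\mathcal A^{1/(2^m-1)},\ \Delta^{-1/(2^{m-1}-1)}\Big\}\Big)$$
interactions. We give a method that attains this, and a lower bound for deterministic policies that matches it up to factors polynomial in $m$, the ranking length and a constant of the logging policy. For top-$K$ ranking with uniform logging, $\lceil\log_2(K+1)\rceil$ deployments are necessary and sufficient to reach the exposure-based cost.

## 1 Introduction

Learning to rank (LTR) systems are often trained on clicks, which are plentiful but depend heavily on where documents were displayed. Counterfactual learning to rank (CLTR) corrects for this position bias by weighting each click inversely to the exposure of the clicked document [6, 9]. The correction adds variance, so a learned ranker can be worse than the production ranker that collected the data.

**Conditional safety.** Gupta, Oosterhuis and de Rijke [2] addressed this risk by penalizing the divergence between the exposure distributions of the new policy and the logging policy. Their divergence stays small where the action-based divergence of bandit learning, which compares probabilities of entire rankings, is astronomically large. However, exposure only determines utility if users follow the assumed click model. The same authors later identified this as a central weakness, and proposed clipping exposure ratios to obtain safety without user assumptions [3]. Clipping restrains metrics that are linear in exposure. It does not protect the clicks of users who react to the page as a whole, for instance by abandoning a list of near-identical results.

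**Unconditional safety.** We ask for two properties at once. *Whatever users do*, with high confidence no deployed policy should receive fewer expected clicks than the production ranker. *If the click model is right*, the method should reach the best ranker with an amount of data governed by exposure. The click model may thus be used to make progress, but never to justify a deployment.

**Main contributions.** We show when these two properties can be combined, and at what cost.

1. We prove that exposure-based divergence can be converted into action-based divergence (Theorem 4.2). Reweighting only the *first* document of a Plackett-Luce ranker moves the exposure of *all* documents a fraction $\gamma$ of the way to any target. This gives a bound that is valid for every user and whose width is set by exposure (Theorem 4.4). For the position bias used in [2] and uniform logging, $\gamma>1/2$.
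2. We introduce a method that spends this certified gain on a staged rollout of the target policy (Theorem 5.1).
3. We prove that its sample complexity is optimal for every number of deployments (Theorem 7.1). A single deployment must pay the full action-based divergence. Two deployments pay at most its cube root, three its seventh root, and so on, until the exposure-based divergence takes over.

## 2 Related Work

We review work on safety in CLTR, and on risk and staged deployment in bandit learning.

### 2.1 Safety in counterfactual learning to rank

Jagerman et al. [5] and Oosterhuis and de Rijke [10] use confidence bounds to choose between a production model and a learned model. Gupta et al. [2] move the bound into the objective, under the position-based model. Their follow-up [3] extends the bound to trust bias and introduces exposure clipping. We adopt their utility and their two divergences, but our proofs do not rely on their bounds.

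The closest precursor of our bridge policy is the pseudoinverse estimator of Swaminathan et al. [13], which also multiplies a page-level reward by a weight that solves a linear system. Those weights can be negative, and the estimate is only meaningful if rewards are additive. Our weights define an actual policy, so the estimate is unbiased for that policy under every user.

### 2.2 Risk minimization and staged deployment for bandits

High-confidence policy improvement [15] and counterfactual risk minimization [14, 17] need no reward model, but rely on action propensities. Wang [16] derives instance-optimal certification times for a fixed logging policy. Our confidence bound is a standard logarithmic one, in the style of Sakhi et al. [12]. Repeated off-policy learning is studied in [4, 21], where the aim is faster convergence.

Spending a certified surplus on exploration is the idea behind conservative bandits [18], and gradually increasing the traffic of a new system is established practice [7, 19]. Our square-root recursion, and the exponents of $\Delta$ it produces, parallel those of batched bandits [1, 11]. To the best of our knowledge, the bridge policy and the characterization of safe deployment by the two divergences are new.

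## 3 Background

### 3.1 Learning to rank

Queries $q$ are drawn independently from a distribution on a finite set of any size. Each query has a finite set $D_q$ of at least $K$ documents. A policy $\pi$ displays a ranking $y=(y_1,\dots,y_K)$ of distinct documents with probability $\pi(y\mid q)$.

A *user* is an arbitrary conditional distribution of the clicks given $(q,y)$. It is fixed over time and sampled independently in each interaction. Let $C\in[0,K]$ be the number of clicks in an interaction. The utility of $\pi$ and its gain over the logging policy $\pi_0$ are
$$U(\pi)=\mathbb E_{q,\,y\sim\pi}[C],\qquad G(\pi)=U(\pi)-U(\pi_0).$$
We omit $q$ where it is clear from the context.

### 3.2 Counterfactual learning to rank

**Position bias.** Fix examination probabilities $1=\theta_1>\dots>\theta_K>0$. Set $\theta_k=0$ for $k>K$ and $Z=\sum_k\theta_k$. The exposure of $d$ under $\pi$ is $\rho(d)=\sum_k\theta_k\,\pi(y_k=d)$, and $\rho_0$ denotes exposure under $\pi_0$. Exposures always sum to $Z$.

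A user is *position-based* if rank $k$ is clicked with probability $\theta_k\,r(q,y_k)$ for some relevance $r\in[0,1]$. For such a user,
$$G(\pi)=\mathbb E_q\Big[\sum_{d}\big(\rho(d)-\rho_0(d)\big)\,r(d)\Big].\tag{1}$$
Our upper bounds use the click model only through Eq. 1. They therefore allow dependent clicks, and also additive trust bias, which cancels in $G$.

**Two divergences.** The exposure-based and action-based divergences of [2] are
$$\mathcal E(\pi)=\mathbb E_q\Big[\frac1Z\sum_d\frac{\rho(d)^2}{\rho_0(d)}\Big],\qquad \mathcal A(\pi)=\mathbb E_q\Big[\sum_y\frac{\pi(y)^2}{\pi_0(y)}\Big].$$
Both are at least 1. For a deterministic policy and uniform logging over $L$ documents, $\mathcal E\le L$, whereas $\mathcal A=L!/(L-K)!$.

**The logging policy.** In our upper bounds, $\pi_0$ is a known Plackett-Luce (PL) policy [8]. It draws documents without replacement, proportionally to probabilities $p(d\mid q)>0$ that sum to one. We define
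$$\Lambda=\max_{q,d}\frac{\rho_0(d)}{p(d)},\qquad \gamma=\frac{\theta_1-\theta_2}{\Lambda}.\tag{2}$$
Since $\rho_0$ sums to $Z$, we have $\Lambda\ge Z\ge1$ and $\gamma\le1$. Uniform logging has $\Lambda=Z$. If the $K-1$ most probable documents hold at most half of the mass, then $\pi_0(y_k=d)\le2p(d)$ for all $k$, and so $\Lambda\le2Z$. Rarely shown documents thus do not by themselves make $\gamma$ small.

Some randomization is unavoidable. A deterministic log cannot rule out a user who never clicks on any other ranking.

### 3.3 Safe deployment

An *$m$-deployment protocol* works in rounds $j=1,\dots,m$. In round $j$ it logs $N$ interactions with $\pi_{j-1}$ and then deploys a policy $\pi_j$. This policy may depend on all data so far and on internal randomness. Ordinary offline CLTR is the case $m=1$.

**Definition 3.1.** A protocol is *$\delta$-safe* if, for every user,
$$P\big(G(\pi_j)\ge0\text{ for all }j\le m\big)\ge1-\delta.$$

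Keeping exposure close to $\rho_0$ does not provide this property. Under uniform logging, the uniform mixture of the $L$ cyclic rankings $(i,i+1,\dots,i+K-1)$ has exposure exactly $\rho_0$. Yet it receives no clicks from a user who abandons these $L$ rankings and is position-based otherwise.

## 4 A Novel Exposure-Based Bound That Holds for Every User

Our strategy is to evaluate, in place of $\pi$, a different policy that is cheap to evaluate without a click model. Section 4.1 describes how the first rank controls exposure. Section 4.2 constructs the substitute policy, and Section 4.3 bounds its performance.

### 4.1 Steering exposure from the first rank

Fix a query. For $h:D_q\to[-1,\infty)$ with $\sum_dp(d)h(d)=0$, define
$$\pi_h(y)=\pi_0(y)\,\big(1+h(y_1)\big).\tag{3}$$
This policy draws its first document from $p\cdot(1+h)$ and then continues as $\pi_0$ would.

**Lemma 4.1.** *There are weights $w(d,d')=w(d',d)\ge\theta_1-\theta_2$, not depending on $h$, such that the exposure of $\pi_h$ satisfies*
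$$\rho_h(d)-\rho_0(d)=p(d)\,(\mathcal Lh)(d),\qquad(\mathcal Lh)(d)=\sum_{d'\ne d}p(d')\,w(d,d')\,\big(h(d)-h(d')\big).$$

*Proof.* A PL ranking is obtained by sorting independent exponential variables $T_d$ with rates $p(d)$ in increasing order [20]. Conditioned on $y_1=d'$, the remaining documents follow the PL distribution on $D_q\setminus\{d'\}$. We can therefore sample from this conditional policy by sorting all documents and moving $d'$ to the front. Let $\rho^{d'}$ be its exposure.

The move pushes a document $d\ne d'$ down one rank exactly when $T_d<T_{d'}$. Let $J(t)$ count the documents other than $d$ and $d'$ whose variable is below $t$. Conditioning on $T_d=t$ gives
$$\rho_0(d)-\rho^{d'}(d)=p(d)\,w(d,d'),\qquad w(d,d')=\int_0^\infty e^{-(p(d)+p(d'))t}\;\mathbb E\big[\theta_{J(t)+1}-\theta_{J(t)+2}\big]\,dt.$$
This expression is symmetric in $d$ and $d'$. All differences $\theta_k-\theta_{k+1}$ are nonnegative, and $P(J(t)=0)=e^{-(1-p(d)-p(d'))t}$. Hence
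$$w(d,d')\ge(\theta_1-\theta_2)\int_0^\infty e^{-t}\,dt=\theta_1-\theta_2.$$

Because total exposure is constant, the promoted document gains what the others lose:
$$\rho^{d}(d)-\rho_0(d)=\sum_{d'\ne d}p(d')\,w(d,d').$$
Finally, $\pi_h$ mixes the conditional policies with weights $p(d')(1+h(d'))$, and $h$ has mean zero. So
$$\rho_h(d)-\rho_0(d)=\sum_{d'}p(d')h(d')\big(\rho^{d'}(d)-\rho_0(d)\big).$$
Substituting the two identities above proves the claim. ∎

### 4.2 Exposure-divergence bound on action divergence

The operator $\mathcal L$ is the Laplacian of a complete graph whose weights $w$ are bounded below. This lets us invert it while controlling both the norm and the minimum of the solution.

**Theorem 4.2.** *For every policy $\pi$ with exposure $\rho$, there is a bridge policy $\mathrm B\pi$ of the form in Eq. 3 whose exposure is $\rho_0+\gamma(\rho-\rho_0)$ for every query, and*
$$\mathcal A(\mathrm B\pi)-1\le\frac Z\Lambda\big(\mathcal E(\pi)-1\big).$$
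*In particular, $\mathcal A(\mathrm B\pi)\le\mathcal E(\pi)$, and $G(\mathrm B\pi)=\gamma\,G(\pi)$ for every position-based user.*

*Proof.* Fix a query, write $a=\theta_1-\theta_2$, and use the inner product $\langle h,h'\rangle=\sum_dp(d)h(d)h'(d)$. By the symmetry of $w$, $\mathcal Lh$ always has mean zero. If $h$ has mean zero, then
$$\langle h,\mathcal Lh\rangle=\frac12\sum_{d\ne d'}p(d)p(d')\,w(d,d')\,\big(h(d)-h(d')\big)^2\ge a\|h\|^2.$$
Thus $\mathcal L$ is invertible on mean-zero functions, with $\|h\|\le\|\mathcal Lh\|/a$. The function $\phi=(\rho-\rho_0)/p$ has mean zero. Let $h$ be the mean-zero solution of
$$\mathcal Lh=\gamma\phi.\tag{4}$$

We first check that $h$ defines a policy. Let $d$ minimize $h$. Every term of $(\mathcal Lh)(d)$ is nonpositive, so replacing $w$ by $a$ can only increase the sum. Therefore
$$a\,h(d)=a\sum_{d'}p(d')\big(h(d)-h(d')\big)\ge(\mathcal Lh)(d)=\gamma\phi(d)\ge-\gamma\Lambda=-a.$$
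So $h\ge-1$. By Lemma 4.1, $\mathrm B\pi=\pi_h$ has the required exposure.

For the divergence, we use $\gamma/a=1/\Lambda$ and $1/p\le\Lambda/\rho_0$:
$$\sum_y\frac{\pi_h(y)^2}{\pi_0(y)}-1=\|h\|^2\le\frac1{\Lambda^2}\sum_d\frac{(\rho(d)-\rho_0(d))^2}{p(d)}\le\frac1\Lambda\Big(\sum_d\frac{\rho(d)^2}{\rho_0(d)}-Z\Big).$$
Averaging over queries gives the bound. The statement about gains follows from Eq. 1. ∎

The theorem holds for any number of documents. For $K=5$ and $\theta_k=k^{-2}$, as in the experiments of [2], uniform logging gives $\gamma\approx0.51$. Any PL policy with $\Lambda\le2Z$ gives $\gamma>0.25$.

### 4.3 Exposure-divergence bound on performance

We need a confidence bound that remains valid whatever variance we anticipate. For i.i.d. variables $X_1,\dots,X_N\ge-K$ and parameters $v\ge0$ and $\ell>0$, define
$$\mathrm{LCB}_v(X)=\frac1{\lambda N}\Big(\sum_{i=1}^N\log(1+\lambda X_i)-\ell\Big),\qquad\lambda=\min\Big\{\frac1{2K},\sqrt{\frac{\ell}{Nv}}\Big\}.$$

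**Lemma 4.3.** *(a) With probability at least $1-e^{-\ell}$, $\mathrm{LCB}_v(X)\le\mathbb E[X]$.*

*(b) If $\mathbb E[X^2]\le v$, then with probability at least $1-e^{-\ell}$,*
$$\mathrm{LCB}_v(X)\ge\mathbb E[X]-4\sqrt{v\ell/N}-4K\ell/N.$$

*Proof.* For (a), apply Markov's inequality to $\prod_i(1+\lambda X_i)$, whose mean is at most $e^{N\lambda\mathbb E[X]}$.

For (b), note that $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$. The mean of $\prod_i(1+\lambda X_i)^{-1}$ is thus at most $e^{N(-\lambda\mathbb E[X]+2\lambda^2v)}$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
$$\mathrm{LCB}_v(X)\ge\mathbb E[X]-2\lambda v-\frac{2\ell}{\lambda N}.$$
It remains to use $\lambda v\le\sqrt{v\ell/N}$ and $1/\lambda\le2K+\sqrt{Nv/\ell}$. ∎

Let $\Pi$ be a finite class of policies, chosen independently of the log. It may consist of a single model that any CLTR method has trained on separate data. For $\pi\in\Pi$, let $h_\pi$ solve Eq. 4, and define
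$$s(\pi)=\mathrm{LCB}_{K^2(\mathcal E(\pi)-1)}\big(h_\pi(q,y_1)\,C\big),\qquad\mathrm{Risk}(\pi)=\frac{4K}\gamma\Big(\sqrt{\frac{(\mathcal E(\pi)-1)\,\ell}N}+\frac\ell N\Big).$$

**Theorem 4.4.** *(a) For every user, with probability at least $1-|\Pi|e^{-\ell}$,*
$$G(\mathrm B\pi)\ge s(\pi)\quad\text{for all }\pi\in\Pi.$$
*(b) For every position-based user, with probability at least $1-|\Pi|e^{-\ell}$,*
$$s(\pi)\ge\gamma\big(G(\pi)-\mathrm{Risk}(\pi)\big)\quad\text{for all }\pi\in\Pi.$$

*Proof.* The variable $X=h_\pi(q,y_1)\,C$ is at least $-K$. By Eq. 3, its mean under $\pi_0$ is $G(\mathrm B\pi)$ for every user. By Theorem 4.2, $\mathbb E[X^2]\le K^2(\mathcal E(\pi)-1)$, and its mean equals $\gamma G(\pi)$ for position-based users. Both claims follow from Lemma 4.3 and a union bound. ∎

**Safe optimization.** Theorem 4.4 already gives an offline method: maximize $s(\pi)$, and deploy the bridge of the maximizer if the maximum is positive. This is safe for all users, and the guarantee applies to the optimized policy. When the click model is right, it secures a fraction $\gamma$ of the best risk-adjusted gain.

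Safety only uses that $h_\pi\ge-1$ has mean zero. Wrong values of $\theta$ or of the divergences can slow the method down, but cannot make it unsafe. Upper bounds may be substituted for the divergences throughout.

## 5 A Novel Staged Deployment Method for LTR

To obtain the remaining gain, we use the certified gain of the bridge to cover the worst possible loss from showing the target policy to a few users. Their clicks reduce that worst-case loss, so the same gain covers more traffic in the next round.

**The method.** Let $\ell=\log((4|\Pi|+2m)/\delta)$ and $A=\max_{\pi\in\Pi}\mathcal A(\pi)$. On the first log, let $\hat\pi$ maximize $s(\pi)$ and write $s=s(\hat\pi)$. If $s\le0$, keep $\pi_0$ in all rounds. Otherwise, compute
$$b_1=\max\Big\{-K,\ \mathrm{LCB}_{K^2A}\big((\hat\pi(y)/\pi_0(y)-1)\,C\big)\Big\}.$$
Then, for $j=1,\dots,m$:

1. If $b_j\ge0$, deploy $\hat\pi$ in this and all later rounds.
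2. If $b_j<0$ and $j=m$, deploy $\mathrm B\hat\pi$.
3. If $b_j<0$ and $j<m$, set $f_j=\min\{1/4,\ s/(2|b_j|)\}$ and deploy
$$\pi_j=\tfrac12\,\mathrm B\hat\pi+f_j\,\hat\pi+\big(\tfrac12-f_j\big)\,\pi_0.$$
Route each interaction independently, and mark part of the $\pi_0$ traffic, of total probability $f_j$, as control. Let $X=C$ for interactions routed to $\hat\pi$, $X=-C$ for control interactions, and $X=0$ otherwise. From the next log, compute
$$b_{j+1}=\max\big\{-K,\ \mathrm{LCB}_{2f_jK^2}(X)/f_j\big\}.$$

The cost of the rollout is described by
$$\Phi_m(A,\Delta)=\min\Big\{A^{1/(2^m-1)},\ (2K/\Delta)^{1/(2^{m-1}-1)}\Big\}.\tag{5}$$
For $m=1$, the second entry is read as $+\infty$, here and in all similar expressions.

**Theorem 5.1.** *The method is $\delta$-safe for every $N$. Moreover, suppose that the user is position-based, that some $\pi\in\Pi$ has $G(\pi)\ge\Delta>0$, and that*
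$$N\ge\frac{1600\,K^2\,\ell}{\gamma^2\Delta^2}\Big(\mathcal E(\pi)+\Phi_m(A,\Delta)\Big).\tag{6}$$
*Then, with probability at least $1-\delta$, we have $\pi_m=\hat\pi$ and*
$$U(\pi_m)\ge\max_{\pi'\in\Pi}\big(U(\pi')-\mathrm{Risk}(\pi')\big).$$

*Proof.* Counting $b_1$ once for every possible $\hat\pi$, there are at most $2|\Pi|+m-1$ confidence bounds. Each is applied to variables that are at least $-K$ and have second moment at most the stated $v$. In later rounds this holds conditionally on the past, and there $\mathbb E[X]=f_jG(\hat\pi)$. So, with probability at least $1-\delta$, both parts of Lemma 4.3 hold for all of the bounds. We work on this event.

*Safety.* For every user, $G(\mathrm B\hat\pi)\ge s$ and $G(\hat\pi)\ge b_j$. The policies in cases 1 and 2 therefore have nonnegative gain. In case 3, $G(\pi_j)\ge s/2-f_j|b_j|\ge0$.

*Quality of $\hat\pi$.* For a position-based user,
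$$\gamma\,G(\hat\pi)\ge s\ge\gamma\max_{\pi'\in\Pi}\big(G(\pi')-\mathrm{Risk}(\pi')\big).$$
This is the claimed utility bound for $\hat\pi$. Eq. 6 and $\Delta\le K$ imply $\mathrm{Risk}(\pi)\le\Delta/10+\Delta/400\le\Delta/2$. With $g=\Delta/2$, we thus have $G(\hat\pi)\ge g$ and $s\ge\gamma g>0$.

*Completion of the rollout.* Suppose that $b_1,\dots,b_m$ are all negative. Put $f_0=1/A$ and $u_j=\ell/(Nf_j)$. We claim that
$$b_{j+1}\ge g-10K\sqrt{u_j}\qquad(0\le j<m).\tag{7}$$
Lemma 4.3(b) gives $b_{j+1}\ge g-4K\sqrt{2u_j}-4Ku_j$, which implies Eq. 7 if $u_j\le1$. If $u_j>1$, the right-hand side of Eq. 7 is below $-K$, so the claim holds as well.

Define $z_j=|b_j|/g>0$ and $x=\gamma N\Delta^2/(1600K^2\ell)$. By Eq. 6, $x\ge\Phi_m(A,\Delta)\ge1$. For $j\ge1$,
$$1/f_j=\max\{4,\ 2|b_j|/s\}\le(4/\gamma)\max\{1,z_j\}.$$
Rearranging and squaring Eq. 7 now gives
$$A\ge x\,(1+z_1)^2,\qquad\max\{1,z_j\}\ge x\,(1+z_{j+1})^2\quad(1\le j<m).$$
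The last right-hand side exceeds 1, so in fact $z_j\ge x(1+z_{j+1})^2$. Starting from $1+z_m>1$, backward induction yields
$$1+z_j>x^{2^{m-j}-1}\qquad(1\le j\le m).$$
It follows that $A>x^{2^m-1}$. If $m\ge2$, it also follows that
$$2K/\Delta\ge z_1\ge x(1+z_2)^2>x^{2^{m-1}-1}.$$
Hence $x<\Phi_m(A,\Delta)$, a contradiction. So some $b_j$ is nonnegative, and $\pi_m=\hat\pi$. ∎

**Rate of convergence.** The method does not need to know $\Delta$. Once $N$ is large enough for the available gain, the final policy has the exposure-based error $\mathrm{Risk}(\pi)$. Before that, safety ensures that it falls short of $\pi$ by at most $G(\pi)$. Hence, for fixed $K$ and $\gamma$, $m\ge2$ and any position-based user, with probability at least $1-\delta$ every $\pi\in\Pi$ satisfies
$$U(\pi)-U(\pi_m)=O\Big(\sqrt{\mathcal E(\pi)\,\ell/N}+(\ell/N)^{(2^{m-1}-1)/(2^m-1)}\Big).$$
This bound contains no action propensities. The second exponent is $1/3$ for two deployments and $3/7$ for three, and it tends to $1/2$.

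## 6 Lower Bounds for Safe Deployment

We now show that both terms of Eq. 6 are necessary. In this section there is a single query, and the logging policy need not be PL. We assume $\delta<1/(9m^2)$ and write $\ell_0=\log(1/(9m^2\delta))$.

Both proofs use the Cauchy-Schwarz inequality in the following form, for an event $V$:
$$P(V)^2\le Q(V)\;\mathbb E_Q\big[(dP/dQ)^2\,\mathbb 1_V\big].\tag{8}$$

### 6.1 The action-based term

The first bound limits how fast a safe protocol can move traffic to rarely logged rankings. It applies even to a protocol that is given the true relevances in advance.

**Theorem 6.1.** *Consider a position-based user with independent clicks and $r\in[1/4,3/4]$, for whom no policy gains more than $\Delta\in(0,1/32]$. Let $S$ be a set of rankings with $\pi_0(S)\le1/A$, where $A\ge4$. Suppose that*
$$N\le\frac{\ell_0\,M}{80\,m\,\Delta^2},\qquad M=\min\Big\{(A/4)^{1/(2^m-1)},\ (32\Delta)^{-1/(2^{m-1}-1)}\Big\}.$$
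*Then every $\delta$-safe protocol has $\pi_m(S)\le1/2$ with probability at least $2/3$.*

*Proof.* Define $F_j=M^{1-2^{m-j}}$ for $0\le j\le m$. Since $M\ge1$, this sequence is nondecreasing. It satisfies
$$F_0\ge4/A,\qquad F_1\ge32\Delta,\qquad F_m=1,\qquad F_j^2=MF_{j-1}.$$
For $j\ge1$, let $V_j$ be the event that $j$ is the first index with $\pi_j(S)>F_j/2$. Let $P$ be the distribution of the protocol's run under the given user. It suffices to prove $P(V_j)\le1/(3m)$ for each $j$.

Put $\varepsilon=4\Delta/F_j\le1/8$. Consider a second user, identical to the first except that on rankings in $S$ the click probability at rank 1 is lower by $\varepsilon$. Let $Q$ be the corresponding distribution of the run. For this user, on $V_j$,
$$G(\pi_j)\le\Delta-\varepsilon\big(\pi_j(S)-\pi_0(S)\big)<\Delta-\varepsilon F_j/4=0.$$
Safety thus implies $Q(V_j)\le\delta$.

The modified click probability $t$ lies in $[1/8,3/4]$, so $\varepsilon^2/(t(1-t))\le10\varepsilon^2$. Given the past, the likelihood ratio of one interaction logged with $\pi_i$ therefore has second moment at most $1+10\varepsilon^2\pi_i(S)$ under $Q$.

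The event $V_j$ depends only on the first $j$ rounds. It requires $\pi_i(S)\le F_{j-1}/2$ for all $i<j$, and each of these conditions is decided before $\pi_i$ is used for logging. Taking conditional expectations round by round gives
$$\mathbb E_Q\big[(dP/dQ)^2\,\mathbb 1_{V_j}\big]\le\exp\big(5mN\varepsilon^2F_{j-1}\big)=\exp\big(80mN\Delta^2/M\big)\le e^{\ell_0}.$$
By Eq. 8, $P(V_j)^2\le\delta e^{\ell_0}=1/(9m^2)$. ∎

The same proof covers protocols that are allowed to lose up to $\tau$, provided that no policy gains more than $\Delta-\tau$. Tolerating small losses therefore does not remove the barrier.

### 6.2 The exposure-based term

The second bound shows that no protocol can begin to move before the exposure-based sample size is reached.

**Theorem 6.2.** *Suppose that $\rho_0>0$. Let $\pi$ be a deterministic policy with $\mathcal E(\pi)\ge4$, and let $0<\Delta\le\theta_K/4$. There is a position-based user with $G(\pi)=\Delta$ for whom the following holds. If*
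$$N\le\frac{\ell_0\,\mathcal E(\pi)}{8Km\Delta^2},$$
*then every $\delta$-safe protocol keeps $\pi_0$ in all rounds with probability greater than $1/2$.*

*Proof.* Let $V$ be the event that some deployed policy differs from $\pi_0$, and let $\nu$ be the first such policy. Let $Q$ correspond to the position-based user with independent clicks and $r\equiv1/2$. We first show that $Q(V)\le2\delta$.

Change this user's click probability at rank 1 of each ranking $y$ by $\omega(y)\in[-\eta,\eta]$, where $\eta<1/2$. The gain of $\nu$ becomes $\sum_y(\nu(y)-\pi_0(y))\omega(y)$, and the distribution of the run changes by at most $mN\eta$ in total variation. By safety,
$$Q\Big(V\text{ and }\sum_y\big(\nu(y)-\pi_0(y)\big)\omega(y)<0\Big)\le\delta+mN\eta.$$
Averaging over independent uniform $\omega(y)$ turns the left-hand side into $Q(V)/2$. Letting $\eta\to0$ gives $Q(V)\le2\delta$.

Next we construct the user. Write $\mathcal E=\mathcal E(\pi)$. The sum $\sum_d(\rho(d)-\rho_0(d))^2/\rho_0(d)$ equals $Z(\mathcal E-1)$. Documents with $\rho\le\rho_0$ contribute at most $Z$, and at most $K$ documents have $\rho>\rho_0$. One of the latter, $d^*$, therefore satisfies
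$$\frac{(\rho(d^*)-\rho_0(d^*))^2}{\rho_0(d^*)}\ge\frac{Z\mathcal E}{2K}\ge2\theta_K.\tag{9}$$
This forces $\rho(d^*)-\rho_0(d^*)\ge\theta_K/2$. Otherwise, $\rho(d^*)\ge\theta_K$ would give $\rho_0(d^*)>\theta_K/2$, and the ratio would be below $\theta_K/2$.

Raise the relevance of $d^*$ by $\xi=\Delta/(\rho(d^*)-\rho_0(d^*))\le1/2$, and let $P$ correspond to this user. Then $G(\pi)=\Delta$.

Until the protocol first moves, all of its data come from $\pi_0$. So the probability of $V$ is unchanged if we feed it $mN$ interactions logged with $\pi_0$. Under $Q$, the likelihood ratio of each of them has second moment at most $1+4\xi^2\rho_0(d^*)$. By Eq. 9 and $Z\ge1$, this is at most $1+8K\Delta^2/\mathcal E$. Eq. 8 then gives $P(V)^2\le2\delta e^{\ell_0}\le2/9<1/4$. ∎

## 7 Results and Discussion

### 7.1 The sample complexity of safe deployment

For a policy $\pi$, let $N^*_m$ be the smallest $N$ for which some $\delta$-safe protocol has the following property: for every position-based user with $G(\pi)\ge\Delta$, it ends with $\pi_m=\pi$ with probability at least $1/2$. Let $\kappa=\min_{k\le K}(\theta_k-\theta_{k+1})$.

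**Theorem 7.1.** *Consider one query, any PL logging policy, and any deterministic policy $\pi$ with $\mathcal A(\pi)\ge4$. Let $0<\Delta\le\kappa/(32K)$ and $\delta\le(3m)^{-4}$. There are universal constants $c_1,c_2>0$ such that*
$$\frac{c_1}{Km}\ \le\ \frac{N^*_m\,\Delta^2}{\log(1/\delta)\,\big(\mathcal E(\pi)+\Phi_m(\mathcal A(\pi),\Delta)\big)}\ \le\ \frac{c_2K^2}{\gamma^2}.$$

*Proof.* Take $\Pi=\{\pi\}$. The condition on $\delta$ gives $\ell\le2\log(1/\delta)$ and $\ell_0\ge\frac12\log(1/\delta)$. The upper bound is then Theorem 5.1.

For the lower bound, let $y^\circ$ be the ranking of $\pi$, so that $\pi_0(y^\circ)=1/\mathcal A(\pi)\le1/4$. For $0<\xi\le1/(2K)$, set $r(y^\circ_k)=1/4+\xi(K+1-k)$, give all other documents relevance $1/4$, and let clicks be independent. The utility of a ranking $y$ is
$$\sum_{k=1}^K(\theta_k-\theta_{k+1})\sum_{i\le k}r(y_i).$$
The ranking $y^\circ$ maximizes every inner sum. Any other ranking loses at least $\xi$ in the inner sum at the first rank where it differs from $y^\circ$. So $\pi$ is optimal and $G(\pi)\ge\frac34\xi\kappa$. Since $G(\pi)$ is proportional to $\xi$, we can choose $\xi$ such that $G(\pi)=\Delta$.

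Theorem 6.1 with $S=\{y^\circ\}$ now gives the $\Phi_m$ term, because $M\ge\Phi_m/(64K)$. Theorem 6.2 gives the $\mathcal E$ term if $\mathcal E(\pi)\ge4$. Otherwise $\mathcal E(\pi)\le4\Phi_m$, and the first bound suffices. ∎

**How many deployments are needed.** Fix $K$ and $\theta$, and let logging be uniform over $L$ documents. Then $\gamma$ is constant, $\mathcal E=\Theta(L)$ and $\mathcal A=\Theta(L^K)$. For fixed $m$ and sufficiently small $\Delta$, Theorem 7.1 gives
$$N^*_m=\Theta\Big(\big(L+L^{K/(2^m-1)}\big)\frac{\log(1/\delta)}{\Delta^2}\Big).$$
The cost is linear in $L$ exactly when $m\ge\lceil\log_2(K+1)\rceil$. Table 1 shows how quickly the action-based term vanishes.

**Table 1.** Divergence terms for $K=5$, $L=100$, $\theta_k=k^{-2}$ and uniform logging. Constant factors are omitted.

| Deployments $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\mathcal A^{1/(2^m-1)}$ | $9.0\cdot10^9$ | $2.1\cdot10^3$ | 26 | 4.6 |
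| $\mathcal E$ | 50 | 50 | 50 | 50 |

### 7.2 The limits of a single deployment

Theorem 4.4 obtains a fixed fraction of the gain offline. Our last result shows that no safe offline method can obtain all of it efficiently, whichever policy it outputs.

**Corollary 7.2.** *Consider one query with $L\ge4K^2$ documents and any logging policy. Let $\delta\le1/25$, $1\le k\le K$ and $N\le(L/K^2)^k$. There is a position-based user for whom every $\delta$-safe protocol with $m=1$ has, with probability at least $2/3$,*
$$\max_\pi U(\pi)-U(\pi_1)\ge\frac1{64Z}\sum_{j=k}^K\theta_j.$$

*Proof.* For a set $H$ of $K$ documents, let $S$ contain the rankings that show at least $k$ members of $H$. If $H$ is uniformly random, any fixed ranking lies in $S$ with probability at most $\binom Kk(K/L)^k\le(K^2/L)^k$. So some $H$ has $\pi_0(S)\le1/A$, where $A=(L/K^2)^k$.

Set $r=1/4+\mathbb 1_H/(32Z)$, with independent clicks. No policy gains more than $1/32$, and each ranking outside $S$ is suboptimal by at least $\sum_{j\ge k}\theta_j/(32Z)$. Since $\ell_0\ge1$, Theorem 6.1 with $\Delta=1/32$ applies for all $N\le A$. It gives $\pi_1(S)\le1/2$ with probability at least $2/3$. ∎

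For $\theta_j=j^{-2}$ and $k\le K/2$, the sum is at least $1/(2k)$. The worst-case error of a safe offline method is thus at least of order $1/\log N$, until $N$ is exponential in $K$. In particular, no choice of penalty or clipping range makes an offline method both safe in the sense of Definition 3.1 and convergent at the exposure-based rate.

## 8 Conclusion

We have determined the cost of safe deployment in CLTR when the click model cannot be trusted. A fixed fraction of any exposure-based improvement can be certified offline for all users, by changing only how the first document is drawn. The full improvement cannot be certified offline without paying the action-based divergence. It can be reached through a short sequence of safe deployments, each of which takes roughly a square root of that divergence, and no protocol does essentially better.

Our analysis has limitations. It assumes stationary users and known logging probabilities, and $\gamma$ is small for nearly deterministic logging. The upper and lower bounds differ by a factor polynomial in $K$, $m$ and $1/\gamma$. We have not optimized the constants or evaluated the method experimentally. Future work could construct bridge policies for click models in which utility is not linear in exposure.
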